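# Stochastic Steiner Tree with Independent Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage stochastic Steiner tree has a constant-factor approximation when all edges inflate by the same factor. Gupta, Hajiaghayi and Kumar gave a poly-logarithmic approximation when each edge has its own known factor. We show that neither guarantee extends to factors that are *independent and identically distributed*, unless P = NP.

Our main result is an exact threshold. Fix a distribution of factors with finite mean $\bar\sigma>1$ and a power-law lower tail at zero, such as an exponential distribution. Buying nothing in the first stage is a $\bar\sigma$-approximate first-stage decision. We prove that achieving $\bar\sigma-\delta$ is NP-hard for every $\delta>0$, even if the terminals are known in advance.

The problem stays hard when prices can only rise. On multigraphs with i.i.d. factors in $\{1,\lambda\}$ and one possible nonempty client set, the best ratio is $\Theta(\sqrt\lambda)$ unless P = NP. With factors uniform on $[1,\lambda]$ and $\lambda=n^{O(1)}$, the two-terminal problem on multigraphs has no poly-logarithmic approximation unless P = NP.

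## 1 Introduction

We are given an undirected graph $G$ on $n$ vertices, possibly with parallel edges, and Monday's edge costs $c_M$. On Monday we buy a set $F$ of edges. On Tuesday a client set $S$ is drawn from a distribution $\pi$, each edge receives the new cost $c_T(e)=\sigma_e\,c_M(e)$, and we must finish connecting $S$. Monday's decision is measured by

$$\mathsf{cost}(F)=c_M(F)+\mathbf E\Big[\min\{c_T(T\setminus F): T\text{ is a tree containing }S\}\Big]. \tag{1.1}$$

Let $\mathsf{OPT}=\min_F\mathsf{cost}(F)$. A $\beta$-approximation algorithm finds, in polynomial time, a set $F$ with $\mathsf{cost}(F)\le\beta\,\mathsf{OPT}$. Computing Tuesday's edges efficiently loses a further factor of at most $1.39$ [2]. Our lower bounds do not rely on that second task.

The approximability depends on the inflation factors $\sigma_e$. If they are all equal, constant ratios are known [11, 12], even when the common value is random [13, 14]. Gupta, Hajiaghayi and Kumar [10] allow arbitrary known factors, and obtain a ratio poly-logarithmic in $n$ and the largest factor $\lambda$. They also state that the problem is as hard as Label Cover if each scenario has its own cost function.

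That statement permits arbitrary correlations among the prices, and between prices and demand. It leaves open whether their algorithmic result survives simple random noise. We study the *i.i.d. inflation* model, in which the $\sigma_e$ are drawn from one distribution $\mathcal D$, independently of each other and of $S$. Here no edge is expected to inflate more than any other.

Say that a distribution $\mathcal D$ on $[0,\infty)$ has a *power-law lower tail* if there are $c_1,c_2>0$ and a rational $\alpha>0$ such that

$$c_1x^\alpha\le\Pr[\sigma\le x]\le c_2x^\alpha\qquad\text{for all }x\in[0,1]. \tag{1.2}$$

Exponential distributions and uniform distributions on $[0,\lambda]$ satisfy this with $\alpha=1$.

**Theorem 1 (Main Theorem).** *Fix a distribution $\mathcal D$ with a power-law lower tail and finite mean $\bar\sigma>1$. Under i.i.d. inflation from $\mathcal D$, the choice $F=\emptyset$ is a $\bar\sigma$-approximation. For every $\delta>0$, there is no $(\bar\sigma-\delta)$-approximation unless P = NP, even when the client set is deterministic.*

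For example, if the factors are uniform on $[0,\lambda]$ with $\lambda>2$, the threshold is exactly $\lambda/2$. In the worst case, no efficient method of planning does better than waiting for Tuesday.

Theorem 1 uses occasional discounts. The same reduction gives a bound, tight up to a constant, when prices never fall. Call an instance *single-set* if the client set equals a given set with probability $\rho$ and is empty otherwise.

**Theorem 2 (No Discounts).** *Single-set instances with factors in $[1,\lambda]$ admit a $2\sqrt\lambda$-approximation. For every fixed integer $\lambda\ge36^2$, they admit no $(\lfloor\sqrt\lambda\rfloor/36)$-approximation unless P = NP, even with i.i.d. factors in $\{1,\lambda\}$. Here $\Pr[\sigma_e=1]$ is part of the input.*

Finally, we let $\lambda$ grow with $n$. We obtain Label Cover hardness with no correlations and only two terminals.

**Theorem 3 (Two Terminals).** *Consider single-set instances with two terminals and i.i.d. factors uniform on $[1,\lambda]$, where $\lambda\le n^{O(1)}$.*

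*(a) For every $c>0$, there is no $(\log n)^c$-approximation unless P = NP.*

*(b) For every $\varepsilon>0$, there is no $2^{\log^{1-\varepsilon}n}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.*

In particular, a guarantee of the form proved in [10] is impossible under i.i.d. inflation, unless P = NP.

**Our Techniques.** We reduce from two-prover games. Choosing a label corresponds to buying a path whose Tuesday price is very likely to be high. Compatible labels are joined by expensive edges called *wires*. There are so many wires that a few at each label become cheap on Tuesday. The noise thus selects a sparse random set of constraints after the labels have been chosen.

The difficulty is that a Steiner tree may follow long chains of cheap wires through labels that nobody bought. For 2-to-1 games, the normalized adjacency matrix of the wires has bounded norm, however small the soundness is. This lets us bound the contribution of all chains by a quantity that depends only on their first step. A charging argument on the rooted tree then gives the exact constant in Theorem 1.

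### 1.1 Related Work

**Stochastic Problems.** The closest work is [10], which also proves $\Omega(\log\log n)$ hardness for known factors through the Cost-Distance problem. For the multicommodity version of Cost-Distance, a logarithmic approximation is now known [9].

When every vertex is a terminal, Dhamdhere, Ravi and Singh [4] handle arbitrary price scenarios with a logarithmic ratio. Flaxman, Frieze and Krivelevich [8] study two-stage spanning trees in the complete graph with independent uniform prices. We know of no earlier inapproximability result for i.i.d. inflation beyond that inherited from Steiner tree.

**Hardness of Network Design.** Representing labels by purchasable objects is standard [7, 18]. Khodaverdian et al. [16] prove tight hardness, in terms of a fixed number of demands, when the available edges change over time. Their reduction chooses which edges are available together, which ours cannot do. The layout in Section 4 is close in spirit to the Label Cover hardness of single-pair capacitated network design [3].

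We borrow two tools of analysis. The norm in Section 2.1 is a list version of the collision value of Dinur and Steurer [6]. Counting short paths by exponential moments is standard in first-passage percolation [15].

**Two-Prover Games.** A *game* consists of a bipartite multigraph, an alphabet $\Sigma$, and a set of allowed label pairs for each edge. The edges are called *constraints*, and the two labels of an allowed pair are *partners*. The *value* is the largest fraction of constraints satisfied by a labeling of the vertices.

In a *projection game* (Label Cover), each left label has at most one partner in each constraint. In a *2-to-1 game*, each right label also has at most two. We use the following results.

**Theorem 4 (Hardness of Games).**

*(a) [5, 17] For every $\eta>0$ there is an alphabet over which it is NP-hard to distinguish 2-to-1 games of value at least $1-\eta$ from those of value at most $\eta$.*

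*(b) [6, Corollary 1.4] For every $c>0$, given a projection game of size $K$ with $|\Sigma|\le K$, it is NP-hard to distinguish value $1$ from value at most $(\log K)^{-c}$.*

*(c) [1, 19] There is $\gamma>0$ such that, for every $t$, a 3SAT formula of size $\nu$ can be mapped in time $\nu^{O(t)}$ to a projection game with $|\Sigma|=2^{O(t)}$. Its value is $1$ if the formula is satisfiable, and at most $2^{-\gamma t}$ otherwise.*

## 2 Observations and Reductions

We begin with the upper bounds in Theorems 1 and 2.

**Lemma 1.** *If each factor has mean $\bar\sigma\ge1$, then $\mathsf{cost}(\emptyset)\le\bar\sigma\,\mathsf{OPT}$. Single-set instances with factors in $[1,\lambda]$ have a $2\sqrt\lambda$-approximation.*

*Proof.* Let an optimal set $F^*$ have Monday cost $C_1$ and expected Tuesday cost $C_2$. Postponing the purchase of $F^*$ to Tuesday gives $\mathsf{cost}(\emptyset)\le\bar\sigma C_1+C_2$.

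In a single-set instance we need $F^*$ only when the clients appear, so $\mathsf{cost}(\emptyset)\le\rho\lambda C_1+C_2$. This suffices if $\rho\le1/\sqrt\lambda$. Otherwise, since $c_M\le c_T$, some tree on the clients has Monday cost at most $C_1+C_2/\rho\le\sqrt\lambda\,\mathsf{OPT}$. We then buy a 2-approximate Steiner tree on Monday. □

Some condition on the lower tail is necessary in Theorem 1. Suppose that $\sigma_e\ge\bar\sigma/q$ always. Then replacing every factor by $\bar\sigma$ does not decrease (1.1), and increases it by a factor of at most $q$. The algorithm of [11] therefore gives ratio $O(q)$, however large $\bar\sigma$ is.

All our hard instances are single-set, with $\rho=1$ in Theorem 1. For such an instance, let $S$ be the nonempty client set, and define the random *weight* $w(e)=\rho\,\sigma_e\,c_M(e)$. Then

$$\mathsf{cost}(F)=c_M(F)+\mathbf E\Big[\min\{w(T\setminus F):T\text{ is a tree containing }S\}\Big].$$

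We also need games that are nearly regular.

**Lemma 2 (Regularization).** *Take a game with $m$ constraints and integers $J\ge1$ and $\Delta\ge Jm^2$. In time polynomial in $\Delta$ and the size of the game, we can build a game with the same alphabet and the same constraint relations such that:*

1. *each side has $Jm$ vertices, and all degrees lie in $[\Delta,2\Delta]$;*
2. *at most $2\Delta/J$ constraints join any two vertices;*
3. *the value at most doubles, and so does one minus the value.*

*Proof.* Replace each vertex $u$, of degree $d_u$, by $Jd_u$ copies. For each constraint $uv$, place $\lceil\Delta/(Jd_ud_v)\rceil$ copies of it between every copy of $u$ and every copy of $v$. The fraction is at least $1$, so rounding up at most doubles it. This gives (1). It also gives (2), since at most $d_u$ original constraints join $u$ and $v$.

Each original constraint has between $J\Delta$ and $2J\Delta$ copies. Hence copying a labeling at most doubles the fraction of violated constraints. Conversely, take a labeling of the new game and give each $u$ the label of a random copy of $u$. In expectation, this satisfies at least half as large a fraction of the constraints. □

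### 2.1 Coherent Lists: A Useful Test

We cannot assume that $\mathsf{cost}(F)$ is efficiently computable. Our reductions will instead read lists of labels from $F$ and test those lists.

Consider a game produced by Lemma 2, with $h$ vertices in total. It has at most $h\Delta$ constraints. Suppose each vertex $u$ has a possibly empty list $\mathcal L_u\subseteq\Sigma$ of size at most $\ell$. Define

$$z(v,b)=\frac1\Delta\sum_{\text{constraints }uv}\big|\{a\in\mathcal L_u: a\text{ is a partner of }b\text{ in this constraint}\}\big|.$$

**Definition 5 (Coherence).** *The lists are $\eta$-coherent if $\|z\|_2^2>16\ell^2\eta h$.*

Coherence can be checked in polynomial time.

**Lemma 3.** *Suppose every listed label has at most two partners in each constraint. If the game has value at most $\eta$, then the lists are not $\eta$-coherent.*

*Proof.* Let $b_v$ maximize $z(v,\cdot)$. Since $\sum_b z(v,b)\le 4\ell$, we have $\|z\|_2^2\le4\ell\sum_v z(v,b_v)$.

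Let each vertex $v$ toss a fair coin. On heads it takes the label $b_v$. On tails it takes a uniformly random label from $\mathcal L_v$, or any label if the list is empty. Count only the constraints whose endpoints toss differently. The expected number of these that are satisfied is at least $\frac{\Delta}{4\ell}\sum_v z(v,b_v)$, and at most $\eta h\Delta$. Thus $\sum_v z(v,b_v)\le4\ell\eta h$. □

## 3 Reduction from 2-to-1 Games

In this section we prove the lower bounds of Theorems 1 and 2. We analyze a single construction under three conditions on the weights, and verify those conditions in Section 3.4.

### 3.1 Defining the Instance

Fix a rational $\varepsilon\in(0,1/10)$ and positive constants $\mu$, $B$ and $\theta$. The gap will be close to $\mu$. Set

$$D=\lceil3\mu B/\varepsilon\rceil,\qquad k=8D^2,\qquad J=8D,\qquad \ell=\lceil\mu/\varepsilon^2\rceil,$$

and choose a rational $\eta>0$ with

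$$\eta\le\frac1{4D}\qquad\text{and}\qquad e^{2\mu\theta}\,\ell^{3/2}\sqrt\eta\le\varepsilon. \tag{3.3}$$

Take a game from Theorem 4(a) with parameter $\eta/2$, and let $m$ be its number of constraints. Apply Lemma 2 with some $\Delta\ge Jm^2$. The resulting game has value at least $1-\eta$ or at most $\eta$. Let $U$ be the set of its vertices on both sides, and let $h=|U|$.

The client set is $S=U\cup\{r\}$, where $r$ is a new root. The graph has a *port* $(u,a)$ for every $u\in U$ and $a\in\Sigma$, and three kinds of links.

- A *spoke* joins $u$ to each of its ports. It is a path of $L$ edges, each of Monday cost $1/L$.
- For each constraint $uv$ and each allowed pair $(a,b)$, a *wire* of Monday cost $W$ joins $(u,a)$ to $(v,b)$.
- A *safety edge* of Monday cost $B$ joins each $u\in U$ to $r$.

We assume the following.

**(A)** $B,W\ge\mu/\varepsilon$. The weight of a safety edge satisfies $\mathbf E[w]\le\mu B$ and $\Pr[w<\mu]\le\varepsilon$.

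**(B)** Any fixed set of at least $(1-\varepsilon)L$ edges of a spoke has total weight below $(1-2\varepsilon)\mu$ with probability at most $\varepsilon/|\Sigma|$.

**(C)** The weight of a wire satisfies $\Pr[w\le\varepsilon]\ge k/\Delta$ and $\mathbf E[e^{-\theta w}\,\mathbf 1_{w\le2\mu}]\le1/(8\Delta)$.

### 3.2 Finding a Cheap Solution

**Lemma 4 (Completeness).** *If the game has value at least $1-\eta$, then $\mathsf{OPT}\le(1+2\varepsilon)h$.*

*Proof.* Fix an optimal labeling. On Monday, buy the spoke of each chosen label, at total cost $h$. Each satisfied constraint gives a wire between two chosen ports. Call this wire *cheap* if its weight is at most $\varepsilon$.

On Tuesday, buy a spanning forest of the graph formed by the chosen ports and the cheap wires. Its weight is at most $\varepsilon h$. In each component, also buy the safety edge of the first terminal in a fixed order. This choice is independent of the weights of the safety edges. By (A) and the choice of $D$, it suffices to show that the expected number of components is at most $3h/D$.

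At most $\eta h\Delta$ constraints are violated. So at most $4\eta h\le h/D$ vertices lie in fewer than $\Delta/2$ satisfied constraints.

Let $u$ be any other vertex. Each neighbor shares at most $2\Delta/J=\Delta/(4D)$ constraints with $u$. We can therefore greedily form $D$ disjoint groups of neighbors, each sharing between $\Delta/(4D)$ and $\Delta/(2D)$ satisfied constraints with $u$. By (C), a group has no cheap wire to the chosen port of $u$ with probability at most $e^{-k/(4D)}=e^{-2D}$. Hence the component of $u$ has more than $D$ terminals, except with probability $De^{-2D}\le1/D$.

At most $h/D$ components have more than $D$ terminals. The other components contain at most $2h/D$ terminals in expectation. □

### 3.3 Bounding the Cost of Incoherent Solutions

Fix a Monday set $F$. A spoke and its port are *listed* if $F$ contains more than $\varepsilon L$ edges of the spoke. A vertex $u\in U$ is *light* if it has at most $\ell$ listed ports. Let $\mathcal L_u$ consist of the labels of these ports if $u$ is light, and be empty otherwise.

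**Lemma 5 (Soundness).** *If these lists are not $\eta$-coherent, then $\mathsf{cost}(F)\ge(1-7\varepsilon)\mu h$.*

*Proof.* We may assume $c_M(F)\le\mu h$. Then at most $\mu h/\varepsilon\le\varepsilon\ell h$ ports are listed, and at most $\varepsilon h$ vertices of $U$ are not light.

*Step 1: listed ports are usually far apart.* Call a listed port *crowded* if a path of wires of total weight at most $2\mu$ joins it to another listed port. In this definition every wire has its weight $w$, whether or not it belongs to $F$.

Let $A$ be the adjacency matrix of the wire multigraph, divided by $\Delta$. Each port meets at most $4\Delta$ wires, so $A$ has operator norm at most $4$. Let $y$ be the indicator vector of all listed ports, and $f$ that of the listed ports of light vertices. Then $Af=z$, and

$$\|z\|_2\le4\ell\sqrt{\eta h},\qquad\|y\|_2\le\sqrt{\ell h}.$$

The number of simple paths of $j\ge1$ wires from the support of $f$ to the support of $y$ is at most

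$$\Delta^j\langle A^jf,y\rangle\le\Delta^j\,4^{j-1}\|z\|_2\|y\|_2.$$

The weights $w_1,\dots,w_j$ on such a path are independent. By (C),

$$\Pr\Big[\sum_i w_i\le2\mu\Big]\le e^{2\mu\theta}\prod_i\mathbf E\big[e^{-\theta w_i}\mathbf 1_{w_i\le2\mu}\big]\le e^{2\mu\theta}(8\Delta)^{-j}.$$

Sum over $j$ and use (3.3). The expected number of crowded ports of light vertices is at most

$$\tfrac14e^{2\mu\theta}\|z\|_2\|y\|_2\le e^{2\mu\theta}\ell^{3/2}\sqrt\eta\,h\le\varepsilon h.$$

Call $u\in U$ *regular* if it is light and has no crowded port. In expectation, at most $2\varepsilon h$ vertices of $U$ are not regular.

*Step 2: few links are exceptional.* Call a link *defective* if it is

- a wire or safety edge in $F$,
- a safety edge of weight less than $\mu$, or
- an unlisted spoke whose edges outside $F$ weigh less than $(1-2\varepsilon)\mu$.

By (A), (B) and the bound on $c_M(F)$, each kind contributes at most $\varepsilon h$ links in expectation.

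*Step 3: charging Tuesday's tree.* Fix the weights, and take an optimal tree $T$ whose leaves all lie in $S$. It uses all or none of the edges of each spoke, so we treat a spoke as a single link. Root $T$ at $r$.

We assign a *piece* of $T$ to every regular vertex $u$. The link from $u$ to its parent is a safety edge or one of the spokes of $u$.

**(i)** If this link is a safety edge or an unlisted spoke, it is the piece of $u$.

Otherwise the parent of $u$ is a listed port $p$. Let $C$ be the component of $p$ in the forest formed by the ports and the wires of $T\setminus F$.

**(ii)** Suppose $C$ contains another listed port. The path in $C$ from $p$ to that port weighs more than $2\mu$, since $p$ is not crowded. View each wire as an interval whose length is its weight. The piece of $u$ is the initial segment of this path of length $\mu$.

**(iii)** Suppose $p$ is the only listed port in $C$. The piece of $u$ is the link from the topmost port of $C$ to its parent. This link is a wire of $F$ or a spoke. It is not the spoke of $p$, which leads down to $u$. So if it is a spoke, it is unlisted.

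The pieces do not overlap. Those of type (i) are parent links of distinct terminals. Those of type (iii) are parent links of distinct ports, because in that case $C$ determines $u$. Those of type (ii) lie within wires of $T\setminus F$, which the other types do not use. If two pieces of type (ii) met, their starting ports would be within distance $2\mu$ along wires, and hence crowded.

Every piece that is not a defective link contributes at least $(1-2\varepsilon)\mu$ to $w(T\setminus F)$. Taking expectations and using Steps 1 and 2,

$$\mathbf E[w(T\setminus F)]\ge(1-2\varepsilon)\mu\,(h-2\varepsilon h-3\varepsilon h)\ge(1-7\varepsilon)\mu h.\qquad\square$$

**Lemma 6.** *Suppose instances satisfying (A)–(C) can be built in polynomial time. Then a $(1-9\varepsilon)\mu$-approximation for them implies P = NP.*

*Proof.* Run the algorithm, and accept if the lists of its output $F$ are $\eta$-coherent. If the game has value at most $\eta$, we reject by Lemma 3. If its value is at least $1-\eta$, then Lemma 4 gives

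$$\mathsf{cost}(F)\le(1-9\varepsilon)(1+2\varepsilon)\mu h<(1-7\varepsilon)\mu h,$$

and we accept by Lemma 5. □

### 3.4 Choosing the Parameters

It remains to satisfy (A)–(C). In view of (3.3), we must choose $\theta$ before $\eta$.

*Proof of Theorem 1.* The upper bound is Lemma 1. For the lower bound, set $\rho=1$ and $\mu=\bar\sigma$, and take $\varepsilon$ with $9\varepsilon\mu\le\delta$. We may assume that $c_1$ is rational and $c_2\ge1$. The upper bound in (1.2) then holds for all $x\ge0$.

Choose an integer $B\ge\mu/\varepsilon$ with $c_2(\mu/B)^\alpha\le\varepsilon$. This gives the requirements on safety edges in (A), and it fixes $D,k,J$ and $\ell$. Choose $\theta$ so large that

$$\frac{2k\,c_2\,\Gamma(\alpha+1)}{c_1(\varepsilon\theta)^\alpha}\le\frac18.$$

Now fix $\eta$, and with it $\Sigma$. As $L$ grows, the total weight of $\lceil(1-\varepsilon)L\rceil$ edges of a spoke converges in probability to $(1-\varepsilon)\mu$. So a large constant $L$ gives (B).

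Given the game, choose an integer $W\ge\mu/\varepsilon$, polynomial in $m$, such that $X=k(W/\varepsilon)^\alpha/c_1$ is at least $Jm^2$. Let $\Delta$ be an integer in $[X,2X]$. A wire has weight $W\sigma$, so

$$\Pr[w\le\varepsilon]\ge c_1(\varepsilon/W)^\alpha=k/X\ge k/\Delta.$$

Moreover,

$$\mathbf E[e^{-\theta w}]=\int_0^\infty\theta e^{-\theta x}\Pr[w\le x]\,dx\le\frac{c_2\Gamma(\alpha+1)}{(\theta W)^\alpha}\le\frac1{16X}\le\frac1{8\Delta}.$$

Thus (C) holds, and Lemma 6 applies. □

Theorem 1 also holds for simple graphs. Take $W>\mu h$ and replace each wire by a path of two edges of cost $W$. A set $F$ with $c_M(F)\le\mu h$ contains no part of a wire. The sum of two independent factors satisfies (1.2) with exponent $2\alpha$, so (C) follows in the same way.

*Proof of Theorem 2.* The upper bound is again Lemma 1. For the lower bound, set

$$\varepsilon=\tfrac1{18},\quad W=B=\lfloor\sqrt\lambda\rfloor,\quad\mu=\varepsilon W,\quad\rho=\mu/\lambda,\quad L=1,\quad\theta=\frac{4\ln(8k)}{\varepsilon}.$$

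After fixing $\eta$ and $\Sigma$, let $\Delta=\max\{Jm^2,18k|\Sigma|\}$. Each factor is $1$ with probability $k/\Delta\le\varepsilon/|\Sigma|$, and is $\lambda$ otherwise.

An edge $e$ with factor $\lambda$ has weight $\mu\,c_M(e)$, which gives (A) and (B). A wire with factor $\lambda$ weighs $\mu W>2\mu$. A wire with factor $1$ weighs $\varepsilon W^2/\lambda\in[\varepsilon/4,\varepsilon]$. Since $(k/\Delta)e^{-\theta\varepsilon/4}=1/(8\Delta)$, condition (C) holds. Lemma 6 excludes the ratio $\mu/2=\lfloor\sqrt\lambda\rfloor/36$. □

## 4 Reduction from Label Cover

For Theorem 3 we need games whose soundness decreases with their size. The projections in these games are many-to-one, so the bound on $A$ is lost. Instead we make many copies of each right label, so that two affordable wires rarely meet at the same copy.

**Lemma 7.** *Given a projection game and an integer $g\ge2$, we can build a single-set instance with two terminals and i.i.d. factors uniform on $[1,\lambda]$, where $\lambda\le n^{O(1)}$. The construction takes time polynomial in $g$, $|\Sigma|$ and the size of the game. From any $(g/12)$-approximate Monday set, we can distinguish value $1$ from value at most $2^{-18}g^{-9}$ in polynomial time.*

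*Proof.* Apply Lemma 2 with $J=1$ and $\Delta=m^2$. Each side now has $m$ vertices, so $h=2m$. The value is $1$ or at most $\eta=2^{-17}g^{-9}$. Set

$$\ell=8g^2,\qquad M=32g^3\ell|\Sigma|^2,\qquad Z=16g^2m^2M^2|\Sigma|\Delta,\qquad\lambda=Z+1.$$

The client set is $\{s,t\}$ with probability $\rho=1/g$.

A *bundle of rate $x$* consists of $xZ$ parallel edges of Monday cost $g$. The weight of each such edge is uniform on $[1,Z+1]$. The graph has the following edges.

- A bundle of rate $1/m$ joins $s$ to each left vertex $u$.
- A *spoke*, here a single edge of cost $1/m$, joins $u$ to each left port $(u,a)$.
- For each constraint $uv$, allowed pair $(a,b)$ and $i\in[M]$, a bundle of *wires* of rate $1/(\Delta M)$ joins $(u,a)$ to the right port $(v,b,i)$.
- An *exit edge* of cost $1/(mM)$ joins each right port to $t$.

Since $n\ge m|\Sigma|M$, both $\lambda$ and the number of edges are $n^{O(1)}$.

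*Completeness.* Given a satisfying labeling, buy the spokes of its left labels and all exit edges of its right labels. This costs $2$.

On Tuesday, buy the lightest edge at $s$, and let $u$ be its other end. Then buy the lightest wire from the chosen port of $u$ to a right port whose exit edge was bought. Each of these is a minimum of at least $Z$ independent weights, and so has expectation less than $2$. Hence $\mathsf{OPT}<6$.

*Soundness.* Given $F$, call a left vertex *light* if at most $\ell$ of its spokes are in $F$. Its list consists of the labels of those spokes. All other lists are empty. We show that $\mathsf{cost}(F)\ge g/2$ if the lists are not $\eta$-coherent.

We may assume $c_M(F)<g$, so $F$ contains no bundle edge. Call an edge *usable* if it is in $F$ or has weight at most $g$. A bundle of rate $x$ has at most $gx$ usable edges in expectation. Every simple $s$–$t$ path starts with an edge at $s$, a spoke and a wire, and continues with another wire or an exit edge. So a usable path requires one of the following four events.

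1. *A spoke or exit edge outside $F$ is usable.* There are at most $2m|\Sigma|M$ such edges. Each needs a factor of at most $g^2mM$, which has probability at most $g^2mM/Z$. The event has probability at most $1/8$.

2. *A usable edge joins $s$ to a vertex that is not light.* There are at most $gm/\ell$ such vertices, so the probability is at most $g^2/\ell=1/8$.

3. *A usable path goes from $s$ through a light vertex, a spoke of $F$, and two wires.* The total rate at a left port is at most $2|\Sigma|$, and at a right port it is at most $2|\Sigma|/M$. The expected number of such paths is at most
$$g\cdot\ell\cdot2g|\Sigma|\cdot\frac{2g|\Sigma|}{M}=\frac18.$$

4. *A usable path goes from $s$ through a light vertex, a spoke of $F$, a wire, and an exit edge of $F$.* Let $y(v,b)\in[0,1]$ be the fraction of indices $i$ for which the exit edge of $(v,b,i)$ is in $F$. Then $\|y\|_2^2\le\sum_{v,b}y(v,b)\le gm$. The expected number of such paths is at most
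$$\frac{g^2}{m}\langle z,y\rangle\le\frac{g^2}{m}\sqrt{32\ell^2\eta m}\,\sqrt{gm}=\frac18.$$

Thus with probability at least $1/2$, every $s$–$t$ path has an edge outside $F$ of weight more than $g$. This gives $\mathsf{cost}(F)\ge g/2$.

If the game has value $1$, a $(g/12)$-approximate set has cost less than $g/2$, so its lists are $\eta$-coherent. If the value is at most $\eta$, they are not, by Lemma 3. □

*Proof of Theorem 3.* For (a), use Theorem 4(b) with exponent $9c+10$, and apply Lemma 7 with $g=\lceil(\log K)^{c+1}\rceil$. For large $K$ the soundness is at most $2^{-18}g^{-9}$. Since $n=K^{O(1)}$, we also have $(\log n)^c\le g/12$.

For (b), assume $\varepsilon<1$. Use Theorem 4(c) with $t=\lceil(\log\nu)^{2/\varepsilon}\rceil$, and take $g=\lfloor2^{(\gamma t-18)/9}\rfloor$. The reduction runs in quasi-polynomial time, and $\log n=O(t^{1+\varepsilon/2})$. Hence $\log^{1-\varepsilon}n=o(t)$, and $2^{\log^{1-\varepsilon}n}\le g/12$ for large $\nu$. □

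## 5 Summary and Open Problems

We have shown that the guarantees for stochastic Steiner tree with known inflation factors do not extend to independent, identically distributed factors, unless P = NP. For a fixed distribution with a power-law lower tail and finite mean greater than one, the approximation threshold for Monday's decision is exactly that mean.

Our proof of Theorem 1 does not cover thinner lower tails, such as that of the log-normal distribution. Is the threshold still the mean there? It would also be interesting to find the threshold for two terminals under a fixed distribution, and the correct dependence on $\lambda$ for factors uniform on $[1,\lambda]$.
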